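# One Square Suffices: A Pathwise Proof of Nonconvex Convergence for Online Batch Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection updates a model along a direction that depends on the sampled batch, so its error is biased and correlated with the sampling noise. Tang et al. (2026) prove a nonconvex convergence theorem for such updates under preconditioning. Their proof estimates the cross terms separately inside a conditional descent lemma. We give a proof that, after the smoothness bound, discards a single square. The resulting inequality holds on every sample path, and one expectation at the end yields the theorem. The proof also lowers the coefficient of the selection error from $5/2$ to $1$, reduces the noise term, and allows step sizes almost four times as large. A one-dimensional quadratic shows that the new bound is sharp.

## 1 Introduction

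A batch selector replaces the mean gradient $g_t$ of a candidate batch by a weighted subset gradient $\hat g_t$. The main theorem of the PRISM paper (Tang et al., 2026, Theorem 1) bounds the average squared gradient norm of the resulting iteration by three terms: the initial gap, the sampling noise, and the selection error $e_t=\hat g_t-g_t$.

The sampling noise must enter this bound with an extra factor of the step size, although $e_t$ may depend on that noise arbitrarily. The earlier proofs we know take a conditional expectation at each step and then separate the two errors through several estimates.

We leave $\hat g_t$ undivided and bound the *sampled* gradient $g_t$ first. That task is deterministic and amounts to completing a square. Unbiasedness is needed only afterwards, to pass from $g_t$ to the true gradient.

Our contributions are the following:

- **A one-square proof.** We prove the full theorem from smoothness, one identity and the variance decomposition (§4, Appendix A.1).
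- **Sharp constants.** The same lines give a stronger bound, which we show is sharp (§5).
- **Consequences for PRISM.** Its conic-cost and Polyak–Łojasiewicz (PL) guarantees follow with smaller constants (§5, Appendix B).

## 2 Related Work

**Convergence of batch selection.** The theorem we reprove is due to Tang et al. (2026). Vafaee and Khan (2026) state its Euclidean case with the same constants, also through a conditional descent lemma. Chen et al. (2026) analyze selection through the total error $\hat g_t-\nabla f(w_t)$, which does not separate out the sampling noise.

**Biased and inexact gradients.** The unbiased case is due to Ghadimi and Lan (2013), and Demidovich et al. (2023) survey the biased case. Ajalloeian and Stich (2020) split the update into its conditional mean and a centered remainder. Polarizing the inner product in the smoothness bound is standard; see, for example, Li et al. (2021). The shortest earlier route we know adapts an argument from federated optimization (Wang et al., 2020). Section 6 works out both adaptations for comparison.

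**Absorbing noise into spare curvature.** In convex stochastic mirror descent, Lan (2012) and Dekel et al. (2012) absorb a noise inner product into the gap between $1/\eta$ and $L$. The square we discard is their device. Our contribution is to apply it with an arbitrary direction $\hat g_t$, so that it accounts for the noise and the selection error together.

## 3 Preliminaries and Problem Formulation

**The iteration.** Let $f:\mathbb R^p\to\mathbb R$, fix $w_0$, and set

$$w_{t+1}=w_t-\eta_tM_t\hat g_t,\qquad e_t:=\hat g_t-g_t .$$

The step sizes $\eta_t>0$ are deterministic. The iterate $w_t$ and the symmetric matrix $M_t$ are measurable with respect to the history $\mathcal F_t$, and $\mu_MI\preceq M_t\preceq L_MI$ with $\mu_M>0$. The vector $g_t$ is the mean gradient of a batch of size $b$. The direction $\hat g_t$ is an arbitrary random vector.

We write $\langle u,v\rangle_M=u^\top Mv$, $\|u\|_M^2=\langle u,u\rangle_M$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and abbreviate

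$$a_t:=\nabla f(w_t),\qquad \xi_t:=g_t-a_t,\qquad \kappa_t:=LL_M\eta_t .$$

**Assumption 1** (as in Tang et al., 2026). *The function $f$ is $L$-smooth and $f\ge f^\star$. For every $t$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|_{M_t}^2\le\sigma_M^2/b$.*

Put $\Delta_f=f(w_0)-f^\star$. We use smoothness only through its standard form (Nesterov, 2004, Lemma 1.2.3):

$$f(v)\le f(w)+\nabla f(w)^\top(v-w)+\tfrac L2\|v-w\|_2^2 .\tag{1}$$

**Conic selection.** This paragraph is needed only for the corollaries. Given per-example gradients $g_{t,1},\dots,g_{t,b}$ with mean $g_t$, a nonempty subset $\mathcal S_t\subseteq[b]$ and $\delta>0$, let

$$K_{ij}=\langle g_{t,i},g_{t,j}\rangle_{M_t},\qquad \alpha_{ij}=\frac{\max(0,K_{ij})}{K_{jj}+\delta},\qquad s_{ij}=\alpha_{ij}K_{ij}.$$

Choose $j(i)\in\arg\max_{j\in\mathcal S_t}s_{ij}$. PRISM's direction and conic cost are

$$\hat g_t=\frac1b\sum_{i=1}^b\alpha_{i,j(i)}\,g_{t,j(i)},\qquad c_t^{\rm cone}=\sum_{i=1}^b\big(K_{ii}-s_{i,j(i)}\big).$$

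## 4 Method: Completing One Square

We suppress $t$ and work in the inner product of $M_t$. By (1), the change in $f$ over one step is at most $\eta/2$ times

$$\kappa\|\hat g\|^2-2\langle a,\hat g\rangle .$$

We compare this with $\|e\|^2-\|g\|^2=\|\hat g\|^2-2\langle g,\hat g\rangle$. The difference is

$$2\langle\xi,\hat g\rangle-(1-\kappa)\|\hat g\|^2 .$$

For $\kappa<1$ this is a concave quadratic in $\hat g$ with maximum $\|\xi\|^2/(1-\kappa)$. The bound holds for every $\hat g$, so the dependence of the selector on the batch never has to be examined.

It may seem that the noise has lost its factor of the step size. However, the term $-\|g\|^2$ has mean $-\mathbb E\|a\|^2-\mathbb E\|\xi\|^2$. The net coefficient of the noise is therefore $\frac1{1-\kappa}-1=\frac{\kappa}{1-\kappa}$.

## 5 Theoretical Analysis

The results of this section are proved in Appendix A. All sums run over $t=0,\dots,T-1$.

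**Theorem 1** (Preconditioned nonconvex convergence). *Under Assumption 1, if $\kappa_t<1$ for all $t$, then*

$$\sum_t\eta_t\,\mathbb E\|\nabla f(w_t)\|_{M_t}^2\le 2\Delta_f+\frac{\sigma_M^2}{b}\sum_t\frac{\kappa_t\eta_t}{1-\kappa_t}+\sum_t\eta_t\,\mathbb E\|e_t\|_{M_t}^2 .\tag{2}$$

*In particular, if $\eta_t\le1/(4LL_M)$ for all $t$, then*

$$\frac{\sum_t\eta_t\mathbb E\|\nabla f(w_t)\|_{M_t}^2}{\sum_t\eta_t}\le\frac{2\Delta_f}{\sum_t\eta_t}+\frac{4LL_M\sigma_M^2}{3b}\,\frac{\sum_t\eta_t^2}{\sum_t\eta_t}+\frac{\sum_t\eta_t\mathbb E\|e_t\|_{M_t}^2}{\sum_t\eta_t}.\tag{3}$$

**Significance of (3).** Theorem 1 of Tang et al. (2026) is (3) with $4/3$ replaced by $2$ and with the last term multiplied by $5/2$. Its hypotheses are the same, so it follows at full strength.

**Corollary 1** (Rate for PRISM). *Let Assumption 1 hold with $\Delta_f,\sigma_M>0$, and let $\hat g_t$ be the conic direction of §3. If $T\ge16LL_M\Delta_fb/\sigma_M^2$ and $\eta_t=\sqrt{\Delta_fb/(LL_M\sigma_M^2T)}$, then*

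$$\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|_{M_t}^2\le\frac{10}3\sqrt{\frac{\Delta_fLL_M\sigma_M^2}{bT}}+\frac1{bT}\sum_t\mathbb E\,c_t^{\rm cone}.$$

The corresponding constants in Tang et al. (2026) are $4$ and $5/2$. The next result shows that discarding the square costs nothing in the worst case.

**Proposition 1** (Sharpness). *Fix $L,L_M,\sigma_M,\eta>0$ and $b$, and put $\kappa=LL_M\eta$. Suppose that finite constants $A,B,C$ satisfy*

$$\sum_t\eta\,\mathbb E\|\nabla f(w_t)\|_{M_t}^2\le A\Delta_f+B\,\eta T\frac{\sigma_M^2}b+C\sum_t\eta\,\mathbb E\|e_t\|_{M_t}^2\tag{4}$$

*for every $T$ and every iteration with constant step $\eta$ obeying Assumption 1. Then $C\ge1$. If $C=1$, then $A\ge2$, $\kappa<1$ and $B\ge\kappa/(1-\kappa)$.*

## 6 Comparison of Proofs

Each route below starts from (1) and must bound $Q=\kappa\|\hat g\|^2-2\langle a,\hat g\rangle$. We count the inequalities applied to $Q$, apart from the assumed variance bound. The second and third routes are our adaptations of the cited arguments to this setting.

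**Direct expansion (Tang et al., 2026).** This proof applies Young's inequality to $\langle a,e\rangle$ and uses $\|g+e\|^2\le2\|g\|^2+2\|e\|^2$. It then bounds two coefficients using $\kappa\le1/4$.

**Mean and variance (after Ajalloeian and Stich, 2020).** With $\bar e=\mathbb E_te$,

$$\mathbb E_tQ=\|\bar e\|^2-\|a\|^2-(1-\kappa)\|a+\bar e\|^2+\kappa\operatorname{Var}_t(\xi+e).$$

One drops the third term and bounds the variance by $2\operatorname{Var}_t\xi+2\operatorname{Var}_te$. One then uses $\|\bar e\|^2+2\kappa\operatorname{Var}_te\le\mathbb E_t\|e\|^2$.

**Removing the noise first (after Wang et al., 2020).** With $u=a+e$, unbiasedness and polarization give

$$\mathbb E_tQ=\mathbb E_t\big[\|e\|^2-\|a\|^2-\|u\|^2+\kappa\|u+\xi\|^2\big].$$

One uses $\|u+\xi\|^2\le2\|u\|^2+2\|\xi\|^2$ and then drops $-(1-2\kappa)\|u\|^2$.

| Route | Inequalities | Conditional descent step | Step range | Noise coefficient | Error coefficient |
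|---|---|---|---|---|---|
| Direct expansion | 4 | yes | $\kappa\le1/4$ | $2\kappa$ | $5/2$ |
| Mean and variance | 3 | yes | $\kappa\le1/2$ | $2\kappa$ | $1$ |
| Removing the noise first | 2 | yes | $\kappa\le1/2$ | $2\kappa$ | $1$ |
| **One square** | **1** | **no** | $\kappa<1$ | $\kappa/(1-\kappa)$ | $1$ |

Our route also needs no auxiliary direction such as $u$ or $a+\bar e$. It takes expectations only of nonnegative quantities, so the integrability of $f(w_t)$ and of cross terms involving $e_t$ never has to be checked.

## 7 Conclusion

The convergence theorem for preconditioned batch selection is the expectation of a deterministic inequality. That inequality follows from smoothness by completing one square, and it yields sharp constants.

## Limitations

The ingredients are classical, and the gain over the third route of §6 is smaller than the gain over the original proof. Optimizing the weights in that route would merge its two estimates into the square used here. Proposition 1 concerns arbitrary directions $\hat g_t$, so a particular selector may admit better bounds. Like the original theorem, ours does not cover momentum or a preconditioner computed from the current batch.

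## References

- A. Ajalloeian and S. U. Stich. 2020. On the convergence of SGD with biased gradients. arXiv:2008.00051.
- H. Chen et al. 2026. Every batch is its own validation set: Leave-one-out gradient matching for online data selection in LLM fine-tuning. arXiv:2610.00436.
- O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. 2012. Optimal distributed online prediction using mini-batches. *JMLR* 13.
- Y. Demidovich, G. Malinovsky, I. Sokolov and P. Richtárik. 2023. A guide through the zoo of biased SGD. *NeurIPS*.
- S. Ghadimi and G. Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23(4).
- G. Lan. 2012. An optimal method for stochastic composite optimization. *Math. Program.* 133.
- Z. Li, H. Bao, X. Zhang and P. Richtárik. 2021. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
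- Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- L. Tang, W. Zhang, J. Li, H. Chen, M. Zhao and Y. Wang. 2026. PRISM: Validation-free online batch selection for LLM fine-tuning via preconditioned conic ghost matching. arXiv:2611.27578.
- R. Vafaee and U. A. Khan. 2026. GhostMatch: Validation-free online batch selection for LLM training via submodular gradient matching. arXiv:2612.35943.
- J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. 2020. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*.

## A Proofs for Section 5

Throughout, norms and inner products of step-$t$ vectors are those of $M_t$.

### A.1 Proof of Theorem 1

By (1) and $M_t^2\preceq L_MM_t$,

$$\begin{aligned}
\tfrac2{\eta_t}\big(f(w_{t+1})-f(w_t)\big)&\le\kappa_t\|\hat g_t\|^2-2\langle a_t,\hat g_t\rangle\\
&=\|e_t\|^2-\|g_t\|^2+\frac{\|\xi_t\|^2-\|\xi_t-(1-\kappa_t)\hat g_t\|^2}{1-\kappa_t}.
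\end{aligned}\tag{5}$$

The equality holds because $\|e_t\|^2-\|g_t\|^2=\|\hat g_t\|^2-2\langle g_t,\hat g_t\rangle$ and the fraction equals $2\langle\xi_t,\hat g_t\rangle-(1-\kappa_t)\|\hat g_t\|^2$.

Discard the last square, multiply by $\eta_t$ and sum. Since $f(w_T)\ge f^\star$,

$$\sum_t\eta_t\|g_t\|^2\le2\Delta_f+\sum_t\eta_t\|e_t\|^2+\sum_t\frac{\eta_t}{1-\kappa_t}\|\xi_t\|^2 .$$

Every term is nonnegative, so we may take expectations. Given $\mathcal F_t$, both $a_t$ and $M_t$ are fixed and $\xi_t$ is centered, so $\mathbb E\|g_t\|^2=\mathbb E\|a_t\|^2+\mathbb E\|\xi_t\|^2$. Subtracting the finite quantity $\sum_t\eta_t\mathbb E\|\xi_t\|^2$ leaves $\mathbb E\|\xi_t\|^2\le\sigma_M^2/b$ with coefficient $\kappa_t\eta_t/(1-\kappa_t)$. This proves (2). For $\kappa_t\le1/4$ that coefficient is at most $\frac43LL_M\eta_t^2$, which gives (3). ∎

### A.2 Proof of Corollary 1

We repeat the reconstruction bound of Tang et al. (2026) for completeness. Since $\alpha_{ij}^2K_{jj}\le s_{ij}$,

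$$\|g_{t,i}-\alpha_{ij}g_{t,j}\|^2=K_{ii}-2s_{ij}+\alpha_{ij}^2K_{jj}\le K_{ii}-s_{ij}.$$

The vector $-e_t$ is the average over $i$ of $g_{t,i}-\alpha_{i,j(i)}g_{t,j(i)}$. Convexity of the squared norm therefore gives

$$\|e_t\|^2\le c_t^{\rm cone}/b.\tag{6}$$

The condition on $T$ says that $\kappa_t\le1/4$. The first two terms on the right of (3) are then $2$ and $4/3$ times $\sqrt{\Delta_fLL_M\sigma_M^2/(bT)}$, and (6) bounds the third. ∎

### A.3 Proof of Proposition 1

Take $p=1$, $f(w)=Lw^2/2$, $f^\star=0$, $M_t=L_M$ and

$$\hat g_t=\varepsilon a_t+\lambda\xi_t,\qquad 0\le\varepsilon<1/\kappa,\quad\lambda\in\mathbb R .$$

Then $a_{t+1}=(1-\kappa\varepsilon)a_t-\kappa\lambda\xi_t$ and $e_t=(\varepsilon-1)a_t+(\lambda-1)\xi_t$.

*Without noise.* Let $\xi_t=0$, so that $\eta\|a_t\|^2=2\kappa\Delta_f(1-\kappa\varepsilon)^{2t}$. Divide (4) by $\Delta_f$ and let $w_0\to\infty$ with $T$ fixed. This gives

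$$2\kappa\big(1-C(1-\varepsilon)^2\big)\sum_t(1-\kappa\varepsilon)^{2t}\le A .$$

For $\varepsilon=0$ this holds for all $T$ only if $C\ge1$. For $C=1$ and $\varepsilon>0$, letting $T\to\infty$ gives $A\ge2(2-\varepsilon)/(2-\kappa\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $A\ge2$.

*With noise.* Let $C=1$, $w_0=0$ and $\varepsilon>0$. Let the $\xi_t$ be independent symmetric signs, scaled so that $\|\xi_t\|^2=V:=\sigma_M^2/b$. Then $x_t:=\mathbb E\|a_t\|^2$ satisfies $x_{t+1}=(1-\kappa\varepsilon)^2x_t+\kappa^2\lambda^2V$. Hence

$$x_t\to\frac{\kappa\lambda^2V}{\varepsilon(2-\kappa\varepsilon)},\qquad \mathbb E\|e_t\|^2=(1-\varepsilon)^2x_t+(\lambda-1)^2V .$$

Here $\Delta_f=0$. Dividing (4) by $\eta TV$ and letting $T\to\infty$ gives

$$B\ge\frac{2-\varepsilon}{2-\kappa\varepsilon}\,\kappa\lambda^2-(\lambda-1)^2 .$$

Letting $\varepsilon\downarrow0$, we get $B\ge\kappa\lambda^2-(\lambda-1)^2$ for every $\lambda$. If $\kappa\ge1$, the right side is unbounded in $\lambda$, which is impossible. If $\kappa<1$, it equals $\kappa/(1-\kappa)$ at $\lambda=1/(1-\kappa)$. ∎

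## B Additional Theoretical Results

The same square also gives the PL guarantee.

**Corollary 2** (PL convergence). *Let Assumption 1 hold, and suppose that $\|\nabla f(w)\|_{M_t}^2\ge2\mu(f(w)-f^\star)$ for some $\mu>0$ and all $w,t$. Use a constant step $\eta\le1/\mu$ with $\kappa=LL_M\eta<1$, and suppose that $\mathbb E\|e_t\|_{M_t}^2\le\rho^2$ for all $t$. With $q=1-\mu\eta$,*

$$\mathbb E[f(w_T)-f^\star]\le q^T\Delta_f+(1-q^T)\frac{R}{2\mu},\qquad R:=\rho^2+\frac\kappa{1-\kappa}\frac{\sigma_M^2}b .$$

*Proof.* Put $D_t=\mathbb E[f(w_t)-f^\star]$. Discard the square in (5), move $\|g_t\|^2$ to the left, and take expectations as in Appendix A.1. This gives

$$2D_{t+1}+\eta\,\mathbb E\|a_t\|^2\le2D_t+\eta R .$$

By induction every $D_t$ is finite. The PL inequality then gives $D_{t+1}\le qD_t+\eta R/2$, and iterating proves the claim. ∎

For PRISM, (6) shows that any uniform bound on $\mathbb E\,c_t^{\rm cone}/b$ may serve as $\rho^2$. When $\kappa\le1/4$, the limiting error is at most $\frac{2\kappa\sigma_M^2}{3\mu b}+\frac{\rho^2}{2\mu}$, compared with $\frac{\kappa\sigma_M^2}{\mu b}+\frac{5\rho^2}{4\mu}$ in Theorem 2 of Tang et al. (2026).
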